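# Adaptive Experimentation When You Can't Learn the First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a confounded linear bandit, the learner chooses an encouragement, the user chooses a treatment, and the aim is to find the best treatment. Let $\rho^*$ be the design complexity of an oracle that knows how users respond. The known guarantee without this knowledge multiplies $\rho^*$ by the dimension and adds a burn-in. We show that neither cost is necessary when every treatment a user can take is a candidate. With $k$-dimensional instruments and $d$-dimensional treatments, $\tilde O(\rho^*(k-d+\log(1/\delta)))$ samples suffice on every such instance. An instance-wise lower bound matches the term $\rho^*\log(1/\delta)$, and a worst-case lower bound matches the term $\rho^*(k-d)$. Up to logarithms, the price of an unknown first stage is therefore the degree of overidentification, and it vanishes when $k=d$. The result holds at sample sizes where the least squares first stage is still dominated by noise.

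## 1 Introduction

An online service that cannot assign treatments can still randomize encouragements and use them as instruments. Zhao, Jun, Fiez and Jain [15] formalized the search for the best treatment in this setting as the *confounded pure exploration transductive linear bandit* (CPET-LB). Its benchmark is the design complexity $\rho^*$, computed from the true first-stage matrix $\Gamma$. For an unknown $d\times d$ matrix $\Gamma$, they obtained the sample complexity

$$\tilde O\Big(\rho^*\big[(1+\sigma_\eta^2\|\theta\|_2^2)\log(1/\delta)+\sigma_\eta^2\|\theta\|_2^2\,d\big]\Big)+\text{burn-in}.\tag{1}$$

Here $\theta$ holds the treatment effects, $\sigma_\eta$ is the first-stage noise level, and the burn-in grows like $\sigma_{\min}(\Gamma)^{-2}$. For $d$ treatments with bounded outcomes, (1) can be of order $d^2\rho^*$. They asked about unequal instrument and treatment dimensions, the dependence on the noise, and an information-theoretic lower bound. Behind these lies one question: how much does it cost not to know $\Gamma$?

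**Contributions.** We answer this question, up to logarithmic factors, when realized treatments lie in the convex hull of the candidates. This includes the compliance problem that motivates [15], with any full-rank pattern of noncompliance.

- We give an algorithm with expected sample complexity $\tilde O(\rho^*(k-d+\log(1/\delta)))$ (Corollary 5). There is no additive term, and no bound on $\|\theta\|_2$ or $\sigma_{\min}(\Gamma)$ is needed.
- It rests on a general result about experimental design (Theorem 3). For any finite family of quadratic losses that dominates the first-stage noise, the accuracy of the oracle design is attainable without knowing $\Gamma$, at the same overhead.
- Both terms in the bound are necessary, and the condition on the treatments cannot be dropped (Theorems 2 and 6).

These results concern sample complexity. The power of the logarithm is large, and we make no claim about running time.

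**Related Works.** Appendix A discusses earlier results and the ideas we borrow.

### 1.1 General Problem Formulation

The learner knows a finite set of instruments $\mathcal Z$ spanning $\mathbb R^k$ and a finite set of candidates $\mathcal W\subset\mathbb R^d$, where $k\ge d\ge2$. We call $h=k-d$ the *degree of overidentification*. At time $t$ the learner pulls $z_t\in\mathcal Z$ and observes

$$x_t=\Gamma^\top z_t+\eta_t,\qquad y_t=x_t^\top\theta+\varepsilon_t .$$

Both $\Gamma\in\mathbb R^{k\times d}$ and $\theta\in\mathbb R^d$ are unknown. The dependence between $\eta_t$ and $\varepsilon_t$ is arbitrary.

**Assumption 1 (Exclusion).** Given the history and $z_t$, the noise $\varepsilon_t$ is centered and 1-sub-Gaussian.

We measure first-stage noise with a known *envelope*. This is a finite set $\mathcal S$ of positive semidefinite $d\times d$ matrices whose sum is positive definite. For any matrix $H$ with $d$ columns, and any $d\times d$ matrix $Q$, define

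$$|H|=\max_{S\in\mathcal S}\|HS^{1/2}\|_F,\qquad \|Q\|_{\mathcal S}=\sup_{H\ne0}|HQ|/|H| .$$

**Assumption 2 (First stage).** The matrix $\Gamma$ has rank $d$. Given the history and $z_t=z$, the noise $\eta_t$ is centered and its law depends only on $z$. For a known $\Lambda\ge1$, all $z$, all $H$ and all $q\ge2$,

$$\big(\mathbb E[\|H\eta_t\|_2^q\mid z_t=z]\big)^{1/q}\le q|H|,\qquad \|H\Gamma^\top z\|_2\le\Lambda|H|.$$

If $x_t$ lies in the convex hull of a finite set $\mathcal X$, both inequalities hold with $\mathcal S=\{xx^\top:x\in\mathcal X\}$ and $\Lambda=1$. For $\sigma_\eta^2$-sub-Gaussian noise one may take $\mathcal S=\{\sigma_\eta^2I\}$. Enlarging $\mathcal S$ preserves the assumption, and $\Lambda$ enters our bounds only through its logarithm.

**Goal.** Let $w^*$ be the unique maximizer of $w^\top\theta$ over $\mathcal W$. Let $\Delta_w=(w^*-w)^\top\theta$ and $\Delta=\min_{w\ne w^*}\Delta_w$. An algorithm is *$\delta$-PAC* if it returns a vector other than $w^*$ with probability at most $\delta$. We write $\tau$ for its number of pulls. Our bounds on $\tau$ assume the usual normalization $\Delta_w\le1$.

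A *design* is a family of weights $\nu_z\ge0$ with $V=\sum_z\nu_zzz^\top\succ0$. We denote it by $V$ and call $\sum_z\nu_z$ its *size*. With $A_V=\Gamma^\top V\Gamma$ and infima over designs of size one, set

$$\rho^*=\inf_V\max_{w\ne w^*}\frac{\|w^*-w\|^2_{A_V^{-1}}}{\Delta_w^2},\qquad \rho_{\mathcal S}=\inf_V\max_{S\in\mathcal S}\operatorname{tr}(SA_V^{-1}).$$

### 1.2 Encouragement Designs

In a *compliance* instance, $\mathcal Z$ and $\mathcal W$ are the standard bases, $x_t\in\mathcal W$, and row $i$ of $\Gamma$ is the law of the treatment under encouragement $i$.

**Motivating Example.** Let $k=d\ge4$. Let the first two rows of $\Gamma$ be $\frac12(e_1+e_2)\pm d^{-1/2}(e_1-e_2)$, and let row $i\ge3$ be $\frac12e_i+\frac14(e_1+e_2)$. Two popular treatments are thus only weakly separated. With constant gaps, placing half the weight on the first two encouragements shows that $\rho^*=O(d)$.

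Take any fixed allocation of $T$ pulls with Gram matrix $V\succ0$, and let $v=e_1-e_2$. The least squares first stage $\hat\Gamma$ satisfies

$$\|\Gamma v\|_V^2\le 4T/d,\qquad \mathbb E\|(\hat\Gamma-\Gamma)v\|_V^2=\sum_z\operatorname{Var}(x^\top v\mid z)\ge (d-2)/2 .$$

In this direction, noise exceeds signal until $T$ is of order $d^2$. Our algorithm stops after $d\operatorname{polylog}d$ pulls in expectation.

**Notation.** We write $G=\Gamma^\top$, $\|v\|_A^2=v^\top Av$, $\|\cdot\|$ for Euclidean and operator norms, and $\#$ for cardinality. For $C\in\mathbb R^{k\times d}$, let

$$|C|_V=|V^{-1/2}C|,\qquad c(C)=\inf_V\sqrt{\operatorname{size}(V)}\,|C|_V .$$

We call $c(C)$ the *cost* of $C$. We fix a design $V_C$ of size one with $|C|_{V_C}\le2c(C)$.

## 2 Estimators and Inference

### 2.1 Estimators

Before observing $(x_t,y_t)$, choose a vector $a_t\in\mathbb R^d$. Using these vectors as instruments gives

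$$\hat\theta=\Big(\sum_ta_tx_t^\top\Big)^{-1}\sum_ta_ty_t,\qquad Q=I-\sum_tx_ta_t^\top.\tag{2}$$

The residual $Q$ is observed, so later weights can cancel the noncompliance of earlier users.

A *batch with design $V$* pulls a fixed list of instruments whose Gram matrix satisfies $V'\succeq V$ (Lemma 10). It returns $\hat G=\sum_tx_tz_t^\top V'^{-1}$, and we write $E=\hat G-G$. If $C$ is chosen before the batch, the weights $a_t=C^\top V'^{-1}z_t$ satisfy

$$\sum_tx_ta_t^\top=\hat GC,\qquad \max_{S\in\mathcal S}\sum_t\|a_t\|_S^2\le|C|_V^2 .\tag{3}$$

### 2.2 Confidence Intervals

**Theorem 1.** *Suppose Assumption 1 holds, the number of pulls is bounded, and $\max_S\sum_t\|a_t\|_S^2\le v$ almost surely. Let $\ell=\log(2d\,\#\mathcal S/\delta)$. Then*

$$\mathbb P\Big(\|Q\|_{\mathcal S}\le\tfrac12\ \text{ and }\ \max_{S\in\mathcal S}\|\hat\theta-\theta\|_S>\sqrt{8v\ell}\Big)\le\delta .$$

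The proof is in Appendix C. It assumes nothing about the first stage, which may be nonlinear, drifting or uninformative.

## 3 Adaptive Experimental Design Algorithms

### 3.1 Warm-Up: Known Structural Model

Given $R>\rho_{\mathcal S}$, choose a design $V_*$ of size one with $\max_S\operatorname{tr}(SA_{V_*}^{-1})\le R$. Put $G^+=V_*G^\top A_{V_*}^{-1}$ and $H_*=V_*^{-1/2}G^+$. Then

$$GG^+=I,\qquad |H_*|\le\sqrt R,\qquad c(G^+M)\le|H_*M|\quad\text{for all }M\in\mathbb R^{d\times d}.\tag{4}$$

A learner who knows $G$ can start from $Q_0=I$ and use $C_j=G^+Q_{j-1}$ in batch $j$. The new residual is $Q_j=Q_{j-1}-\hat G_jC_j=-E_jC_j$. By Lemma 10, a batch of size $\tilde O(R)$ halves $|H_*Q_j|$. Theorem 1 applies after logarithmically many batches.

**Lower bound.** The quantity $\rho^*$ limits all adaptive algorithms, including those that know the first stage.

**Theorem 2.** *Consider any instance satisfying Assumption 2, with $x_t\in\operatorname{conv}\mathcal W$ and all gaps at most $1/4$. Let $\varepsilon_t=u_t+g_t$, where $g_t\sim N(0,1/4)$ is independent of everything else. The pair $(x_t,u_t)$ may have any law depending on $z_t$ such that $|u_t|\le1/4$ and $\mathbb E[u_t\mid z_t]=0$. Let $\delta\le0.1$. Every algorithm that is $\delta$-PAC under Assumption 1 for this first stage satisfies*

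$$\mathbb E\tau\ge\tfrac18\rho^*\log\tfrac1{2.4\delta}.$$

### 3.2 Fully Unknown Structural Model

We replace multiplication by $G^+$ with a subroutine $\mathtt{Solve}(Q,\phi)$, defined in Appendix D. If $Q=GW$ for some $W$ of cost at most $\phi$, then with high probability it finds $C$ such that $Q-GC=GW'$ for some $W'$ of cost at most $\phi/4$. Its output always has cost at most $4\phi$.

> **Algorithm 1: $\mathtt{Estimate}(\mathcal S,R,p,\delta)$**
> 1. Set $n=p^{34}R$, $\ell=\log(2d\,\#\mathcal S/\delta)$ and $Q_0=I$. Run the $p^2$ preparation rounds of Appendix D.3.
> 2. For $j=1,\dots,p$: let $C_j=\mathtt{Solve}(Q_{j-1},2^{1-j}\sqrt R)$, take a batch $\hat G_j$ with design $n\ell V_{C_j}$, and set $Q_j=Q_{j-1}-\hat G_jC_j$.
> 3. If $\|Q_p\|_{\mathcal S}\le\frac12$, return (2) computed from these $p$ batches with the weights (3). Otherwise abstain.

**Theorem 3.** *There is an absolute constant $K_0$ with the following property. Let $R\ge d$, and let $p\ge K_0\log(2\Lambda R\,\#\mathcal Z\,\#\mathcal S)$ be an integer. Then Algorithm 1 makes at most $p^{45}R\,(h+\log(e/\delta))$ pulls.*

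*(a) Under Assumption 1, the probability that it returns $\hat\theta$ with $\max_S\|\hat\theta-\theta\|_S>1$ is at most $\delta$.*

*(b) Under Assumption 2, if $R>\rho_{\mathcal S}$, it abstains with probability at most $e^{-p/2}$.*

To estimate a contrast $v^\top\theta$ to accuracy $\zeta$, one adds $vv^\top/\zeta^2$ to $\mathcal S$. Phased elimination [5, 12] then identifies the best candidate.

> **Algorithm 2.** Run trials $(a,b)\in\{1,2,\dots\}^2$ in order of increasing $a+b$. Trial $(a,b)$ uses
> $$R=2^ad,\quad \delta'=\delta2^{-a-2b-3},\quad p=\big\lceil K_0\big(b+\log(2\Lambda R\,\#\mathcal Z(\#\mathcal S+(\#\mathcal W)^2))\big)\big\rceil .$$
> It starts with all of $\mathcal W$ active. For $l=1,\dots,2^b$:
> 1. Let $\mathcal S_l=\mathcal S\cup\{4^l(w-w')(w-w')^\top:w,w'\text{ active}\}$.
> 2. Let $\hat\theta=\mathtt{Estimate}(\mathcal S_l,R,p,\delta')$. If it abstains, end the trial.
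> 3. Remove each $w$ such that $(w'-w)^\top\hat\theta>2^{-l}$ for some active $w'$. If one vector remains, return it and stop.

**Theorem 4.** *Algorithm 2 is $\delta$-PAC under Assumption 1. If Assumption 2 also holds, then*

$$\mathbb E\tau=\tilde O\big((\rho^*+\rho_{\mathcal S}+d)(k-d+\log(e/\delta))\big),$$

*where $\tilde O$ hides a fixed polynomial in the logarithms of $\rho^*+\rho_{\mathcal S}+d$, $\#\mathcal Z$, $\#\mathcal W$, $\#\mathcal S$, $\Lambda$ and $1/\Delta$.*

Our main result follows.

**Corollary 5.** *If $x_t\in\operatorname{conv}\mathcal W$, as in every compliance instance, run Algorithm 2 with $\mathcal S=\{ww^\top:w\in\mathcal W\}$ and $\Lambda=1$. Then*

$$\mathbb E\tau=\tilde O\big(\rho^*(k-d+\log(e/\delta))\big).$$

For $k=d$ this matches Theorem 2 instance by instance. The next result shows that the term $k-d$ and the hypothesis on $x_t$ are both needed.

**Theorem 6.** *Let $\delta\le0.1$. In each case below there is a finite family of instances with binary outcomes, such that any algorithm that is $\delta$-PAC on the family satisfies the bound on one of its members.*

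*(a) For compliance instances with any $k\ge d\ge2$: $\ \mathbb E\tau=\Omega((k-d+1)\rho^*)$.*

*(b) For $k=d\ge3$, $x_t\in\{e_1,\dots,e_d\}$ and $\mathcal W=\{e_1,e_2\}$: $\ \mathbb E\tau=\Omega(d\rho^*)$.*

**Idea of the analysis.** The example in Section 1.2 shows that we cannot rely on uniform accuracy of the first stage. We instead construct random matrices $B$ with

$$I-BG=L+D .$$

Here $L$ is known and has low rank. The unknown $D$ is small on any *fixed* input, although its operator norm may be large.

Once the unresolved part has dimension $m$, both its sampling noise and the mismatch with the oracle design are controlled in Frobenius norm at scale $\sqrt m$. Both are therefore small outside a small fraction of the $m$ directions. We postpone those directions and repeat. The rank falls geometrically until it is of the order of $\dim\ker G=h$, up to logarithms. Resolving what remains costs a factor $h$.

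## 4 Conclusion

When every available treatment is a candidate, an unknown first stage costs only logarithmic factors in a just-identified problem. In general its worst-case price is the degree of overidentification. Two questions remain: whether a practical algorithm can achieve this with few logarithms, and how the overhead varies between individual instances when $k>d$.

# Appendix

## A Related Works

The model and its benchmark are from [15], which builds on the unconfounded theory of [5, 12]. The lower bound in [15] concerns non-adaptive sampling with one particular estimator.

Kallus [7] studies regret under noncompliance. Della Penna [3] identifies the best treatment in square compliance problems by uniform exploration, and inverts $\hat\Gamma$ once a matrix-norm certificate holds. Adaptive instrument design for estimation is studied in [1, 11], and finite-sample instrumental variable inference in [14]. None of these results gives the oracle complexity at all sample sizes.

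The degree of overidentification also appears in testing. Under homoskedasticity, the Anderson–Rubin test of one coefficient is valid with $k-d+1$ degrees of freedom [6]. That result concerns the size of a test, whereas ours concern power and design and allow heteroskedastic noise.

We borrow several ideas. Choosing predictable weights to shrink $I-\sum_tx_ta_t^\top$ is the decorrelation idea of [4]. Lemmas 8 and 9 use the optimality argument of [9]. Discarding a fraction of the dimensions by means of an ellipsoid and then recursing appears in [10]. The projection step in Lemma 15 is modeled on the use of Lewis weights in [2].

## B Proofs of the lower bounds

**Proof of Theorem 2.** Assume $\mathbb E\tau<\infty$, and let $N_z$ count the pulls of $z$. Consider an admissible alternative with a different best candidate and mutually absolutely continuous observation laws. Lemma 1 of [8] gives

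$$\sum_z\mathbb E[N_z]\,\mathrm{KL}_z\ge\log\tfrac1{2.4\delta},$$

where $\mathrm{KL}_z$ is the divergence for one pull of $z$.

For $\beta>0$, let $V$ have weights $\mathbb EN_z+\beta$, and put $A=A_V$. Let $w$ attain $\omega=\max_{w\ne w^*}\|w^*-w\|_{A^{-1}}/\Delta_w$. Then $\omega^2\ge\rho^*/\operatorname{size}(V)$. Define

$$v=-2\Delta_wA^{-1}(w^*-w)/\|w^*-w\|_{A^{-1}}^2 .$$

We have $\|v\|_A=2/\omega$ and $(w^*-w)^\top(\theta+v)<0$. By Cauchy–Schwarz, $|(w^*-w')^\top v|\le2\Delta_{w'}\le1/2$ for all $w'\in\mathcal W$.

The alternative keeps the law of $(x_t,u_t)$ and adds $z_t^\top\Gamma v$ to $y_t$. Its parameter is $\theta+v$ and its noise is $(u_t-\eta_t^\top v)+g_t$. Given $z_t$, the first term is centered and lies in an interval of length $3/2$. The noise is therefore sub-Gaussian with variance proxy $9/16+1/4<1$. An arbitrarily small change in $v$ breaks any ties.

Since $\mathrm{KL}_z\le2(z^\top\Gamma v)^2$,

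$$\log\tfrac1{2.4\delta}\le2\|v\|_A^2\le8\operatorname{size}(V)/\rho^* .$$

Let $\beta\to0$. ∎

**Proof of Theorem 6.** (a) Put $q=k-d+2$ and $\gamma=1/(4\sqrt d)$. Encouragements $1,\dots,q$ lead to treatments 1 and 2 with equal probability, except for one index $i$, where the probabilities are $\frac12+\gamma$ and $\frac12-\gamma$. The other $d-2$ encouragements lead surely to treatments $3,\dots,d$, respectively.

Let $\theta^\pm=(\frac12\pm\frac14,\frac12\mp\frac14,0,\dots,0)$. Given $z$, let $y$ be Bernoulli with mean $z^\top\Gamma\theta^\pm$, independent of $x$. Then $\varepsilon\in[-1,1]$ is centered, so Assumption 1 holds. Call this instance $P_{i,\pm}$.

Fix $j\le q$ with $j\ne i$. In terms of the rows of $\Gamma$, the vectors $e_1,e_2$ equal $\Gamma_j\pm(\Gamma_i-\Gamma_j)/(2\gamma)$. Hence $\rho^*=O(\gamma^{-2}+d)=O(\gamma^{-2})$.

Suppose $\mathbb E\tau\le T/10$ throughout the family, and truncate the experiment at $T$ pulls. The event "$e_1$ has been returned" has probability at least $0.8$ under $P_{i,+}$ and at most $0.1$ under $P_{i,-}$.

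Let $P_0$ be the law with no special index, which is the same for both signs. Some $i\le q$ is pulled at most $T/q$ times in expectation under $P_0$. For this $i$, the chain rule gives $\mathrm{KL}(P_0\|P_{i,\pm})=O(\gamma^2T/q)$. Pinsker's inequality yields $0.7\le O(\gamma\sqrt{T/q})$, so $T=\Omega(q\rho^*)$.

(b) Use the same construction with $q=d$, $\gamma=1/8$ and no further encouragements. Match the $d-2$ encouragements other than $i,j$ with treatments $3,\dots,d$. Let each divert the user to its matched treatment with probability $1/d$. Then $\Gamma$ is invertible, and rows $i,j$ show that $\rho^*=O(1)$.

The diversions change the law of $T$ pulls by $O(T/d)$ in total variation. Thus $0.7\le O(\sqrt{T/d}+T/d)$, and $T=\Omega(d)$. ∎

## C Proof of the confidence interval

**Proof of Theorem 1.** Let $\xi=\sum_ta_t\varepsilon_t$. If $\|Q\|_{\mathcal S}\le\frac12$, then $I-Q$ is invertible and $(\hat\theta-\theta)^\top(I-Q)=\xi^\top$. Hence $\max_S\|\hat\theta-\theta\|_S\le2\max_S\|\xi\|_S$.

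Fix $S$, and put $b_t=S^{1/2}a_t$ and $M_t=\begin{pmatrix}0&b_t^\top\\ b_t&0\end{pmatrix}$. Conditionally on the past and $z_t$, we have $\mathbb E e^{\beta\varepsilon_tM_t}\preceq e^{\beta^2\|b_t\|^2/2}I$. By the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$, the process

$$\operatorname{tr}\exp\Big(\beta\sum_{i\le t}\varepsilon_iM_i\Big)\cdot\exp\Big(-\frac{\beta^2}2\sum_{i\le t}\|b_i\|^2\Big)$$

is a supermartingale starting at $d+1$. The largest eigenvalue of $\sum_t\varepsilon_tM_t$ is $\|\xi\|_S$. Markov's inequality gives $\mathbb P(\|\xi\|_S>\sqrt{2v\ell})\le(d+1)e^{-\ell}$. A union bound over $S$ completes the proof. ∎

## D Proofs of sample complexity with unknown $\Gamma$

### D.1 Preliminaries

Fix the inputs of Algorithm 1 and set

$$\alpha=p^{-6},\qquad s=p^{-13},\qquad n=p^{34}R,\qquad \bar n=p^3n .$$

For large $K_0$, the integer $p$ exceeds any required absolute constant, and

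$$2^p\ge8\Lambda\sqrt{\bar n}+2k/s.\tag{5}$$

Through Appendix D.4 we work under Assumption 2 with $R>\rho_{\mathcal S}$, so (4) is available.

We write $X\sim_rY$, and say that $X$ is *within rank $r$* of $Y$, if $\operatorname{rank}(X-Y)\le r$. A matrix is *fixed* at a given moment if it is a function of the history and the true instance. The learner need not know it. All choices use measurable tie-breaking.

"Whp" means with failure probability at most $p^{O(1)}(d\,\#\mathcal S+\#\mathcal Z)e^{-p}$. We use $p^{O(1)}$ such events, so for large $K_0$ they hold together with probability at least $1-e^{-p/2}$.

**Lemma 7.** *The cost $c$ is a norm, and $|MC|\le c(C)\max_{z\in\mathcal Z}\|Mz\|$ for every $M$ with $k$ columns. In particular, $\|GC\|_{\mathcal S}\le\Lambda c(C)$.*

*Proof.* For $V$ of size one, $|MC|\le\|MV^{1/2}\|_F|C|_V$ and $\|MV^{1/2}\|_F^2=\sum_z\nu_z\|Mz\|^2$. This proves the inequality. Taking $M=HG$ gives its special case, and taking $M=I$ shows that $c$ is definite. Homogeneity is clear.

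For $\beta_i>c(C_i)$, choose $V_i$ of size $\beta_i$ with $|C_i|_{V_i}^2\le\beta_i$. The inequality $\|a_1+a_2\|^2_{(V_1+V_2)^{-1}}\le\|a_1\|^2_{V_1^{-1}}+\|a_2\|^2_{V_2^{-1}}$ gives $c(C_1+C_2)\le\beta_1+\beta_2$. ∎

The next two lemmas use *truncation*. If $\|\Theta\|_F^2\le Mb^2$, deleting the singular values above $b/\sqrt\alpha$ changes $\Theta$ by a matrix of rank at most $\alpha M$. Both lemmas are trivial for $M=0$.

**Lemma 8.** *For each subspace $\mathcal K\subseteq\mathbb R^k$ of dimension $M$, there is a design $V_{\mathcal K}$ of size one with the following properties.*

*(a) The $V_{\mathcal K}^{-1}$-orthogonal projection $\Pi$ onto $\mathcal K$ satisfies $\|\Pi z\|^2_{V_{\mathcal K}^{-1}}\le2M$ for all $z\in\mathcal Z$.*

*(b) If $W$ is within rank $r$ of a matrix with range in $\mathcal K$, then $W\sim_{r+\alpha M}W'$ for some $W'$ with $|W'|_{V_{\mathcal K}}\le2c(W)/\sqrt\alpha$.*

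*Proof.* Let the columns of $K$ be a basis of $\mathcal K$. Minimize $\log\det(K^\top V^{-1}K)$ over weights $\nu=\frac12(\text{uniform}+\mu)$, where $\mu$ is a probability vector. The derivative in $\nu_z$ is $-g_z$, where $g_z=\|\Pi z\|^2_{V^{-1}}$, and $\sum_z\nu_zg_z=M$. At a minimizer, $\max_zg_z=\sum_z\mu_zg_z\le2M$. This proves (a).

For (b), note that $W\sim_r\Pi W$. Choose $V'$ of size one with $|W|_{V'}\le\sqrt2\,c(W)$. By (a), the matrix $\Theta=V_{\mathcal K}^{-1/2}\Pi V'^{1/2}$ has $\|\Theta\|_F^2\le2M$. Truncate $\Theta$ in the identity $\Pi W=V_{\mathcal K}^{1/2}\Theta V'^{-1/2}W$. ∎

**Lemma 9.** *For each $M$-dimensional space $\mathcal J$ of row vectors in $\mathbb R^d$, there is an $M\times d$ matrix $\Phi$ with $|\Phi|\le1$ and the following property. If $\Xi\in\mathbb R^{k\times d}$ is within rank $r$ of a matrix with rows in $\mathcal J$, and $V$ is a design, then $\Xi\sim_{r+\alpha M}\Psi\Phi$ for some $\Psi$ with $\|V^{-1/2}\Psi\|\le|\Xi|_V/\sqrt\alpha$.*

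*Proof.* Let the rows of $\Phi_0$ be a basis of $\mathcal J$. Choose $\bar S\in\operatorname{conv}\mathcal S$ maximizing $\det(\Phi_0\bar S\Phi_0^\top)$, and put $\Phi=(M\Phi_0\bar S\Phi_0^\top)^{-1/2}\Phi_0$. First-order optimality says that $\operatorname{tr}(\Phi S\Phi^\top)\le1$ for all $S\in\mathcal S$.

Let $\Psi'=M\Xi\bar S\Phi^\top$. Since $M\Phi\bar S\Phi^\top=I$, we have $\Xi\sim_r\Psi'\Phi$ and

$$\|V^{-1/2}\Psi'\|_F\le\sqrt M\,\|V^{-1/2}\Xi\bar S^{1/2}\|_F\le\sqrt M\,|\Xi|_V .$$

Truncate $V^{-1/2}\Psi'$. ∎

**Lemma 10.** *A batch with design $V$ can be realized with $T=\lceil4\operatorname{size}(V)+32k\log(2k)\rceil$ pulls. For $H$, $a$ and $C$ fixed before the batch, whp*

$$\|HEa\|\le p^2|H|\,\|a\|_{V^{-1}},\qquad |HEC|\le p^2|H|\,|C|_V .$$

*Proof.* Let $\bar V$ be the average of $V/\operatorname{size}(V)$ and $V_{\mathbb R^k}$, so that $\|z\|^2_{\bar V^{-1}}\le4k$. We use the matrix Chernoff bound [13]: a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $b$, with total mean $TI$, dominates $TI/2$ except with probability $ke^{-T/(8b)}$.

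Thus $T$ independent draws from the weights of $\bar V$ have Gram matrix $V'\succeq T\bar V/2\succeq V$ with positive probability. Fix one such list for each design.

Now $HEa=\sum_t\beta_tH\eta_t$, where $\beta_t=z_t^\top V'^{-1}a$ and $\sum_t\beta_t^2\le\|a\|^2_{V^{-1}}$. Symmetrization, the Khintchine–Kahane inequality with constant $\sqrt p$, and Minkowski's inequality give

$$\|HEa\|_{L^p}\le2\sqrt p\Big(\sum_t\beta_t^2\|H\eta_t\|_{L^p}^2\Big)^{1/2}\le2p^{3/2}|H|\,\|a\|_{V^{-1}} .$$

By Markov's inequality, the first claim fails with probability at most $e^{-p}$. For the second, apply it to each column of each $CS^{1/2}$. ∎

### D.2 Approximate inverses

We measure how far a design is from being adequate by

$$r(V,u)=\min\{\operatorname{rank}(G^+-X):|X|_V\le u\}.$$

Let $\operatorname{clip}_V(M)$ minimize $\operatorname{rank}(C-M)$ over all $C$ with $|C|_V\le2s$.

The algorithm works in rounds. Round $t$ has a design $V_t$ of size at most $\bar n$, and stores $p$ pairs $(B_j,L_j)$ returned by separate calls to $\mathtt{Fit}$. We start with $V_0=V_1=nV_{\mathbb R^k}$, and round 0 stores $p$ copies of $(0,I)$. Let $m_t$ be the largest rank of any $L$ produced in round $t$. Set $r_t=r(V_t,s)$ and $u_t=m_t+r_t$.

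The first procedure turns the stored left inverses into a right inverse with fresh error.

> **$\mathtt{Steer}$, called in round $t$.** Use $V=V_{t-1}$ and the matrices $B_1,\dots,B_p$ stored in round $t-1$. Set $Q_0=I$.
> 1. For $j=1,\dots,p$: set $C_j=\operatorname{clip}_V(B_jQ_{j-1})$, take a batch $\hat G_j$ with design $V$, and set $Q_j=(I-\hat G_jB_j)Q_{j-1}$.
> 2. Choose $J$ of minimum rank with $\|I-\sum_j\hat G_jC_j-J\|_{\mathcal S}\le s$. Return $F=\sum_jC_j$ and $J$.

The second uses it to build a left inverse whose exceptional part has lower rank.

> **$\mathtt{Fit}$, called in round $t$.** Use $V=V_t$. Set $T_0=I_k$ and $\mathcal R_0=\{0\}$. For $j=1,\dots,p$:
> 1. Obtain $(F_j,J_j)$ from $\mathtt{Steer}$, and set $Y_j^0=\operatorname{clip}_V(T_{j-1}F_j)$.
> 2. Let $\Phi_j$ be given by Lemma 9 for $\mathcal J_j=\mathcal R_{j-1}F_j+\operatorname{row}(J_j)+\operatorname{row}(Y_j^0-T_{j-1}F_j)$.
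> 3. Take a batch $\hat G_j$ with design $V$. Set $T_j=T_{j-1}(I-F_j\hat G_j)$ and $\mathcal R_j=\mathcal R_{j-1}(I-F_j\hat G_j)+\operatorname{row}(J_j\hat G_j)$.
>
> Finally, write $Y_j=Y_j^0+\Psi_j\Phi_j$. Choose $\Psi_1,\dots,\Psi_p$ and $P$ to minimize the rank of $L=I-\sum_jY_j\hat G_j-P$, subject to $\|V^{-1/2}\Psi_j\|\le4p^3s$ and $\|V^{-1/2}PV^{1/2}\|\le s$. Return $B=\sum_jY_j$ and $L$.

**Lemma 11.** *The following hold conditionally on any history before the call.*

*(a) For $\mathtt{Steer}$, write $I-GF=J+N$. For each fixed $H$, whp $|HN|\le\alpha|H|$.*

*(b) For $\mathtt{Fit}$, write $I-BG=L+D$. For each fixed $X$, whp $|DX|_V\le\alpha|X|_V$. Also, $|B|_V\le5p^4s$ always.*

*Proof.* (a) We have $N=(I-\sum_j\hat G_jC_j-J)+\sum_jE_jC_j$. Lemma 10 gives $|HN|\le(s+2p^3s)|H|$.

(b) We have $D=P+\sum_j(Y_j^0+\Psi_j\Phi_j)E_j$. The matrices $Y_j^0$ and $\Phi_j$ are fixed before batch $j$. Apply Lemma 10 with $H=V^{-1/2}Y_j^0$ and with $H=\Phi_j$. The data-dependent $\Psi_j$ enter only through their operator norms, so

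$$|DX|_V\le\big(s+p^3(2s+4p^3s)\big)|X|_V\le\alpha|X|_V .$$

Finally, $|B|_V\le p(2s+4p^3s)$. ∎

The next two proofs compare each procedure with an ideal sequence, which contracts and differs from the real one in few directions.

**Lemma 12.** *Whp, a call to $\mathtt{Steer}$ in round $t$ has $\operatorname{rank}J\le p^2u_{t-1}$.*

*Proof.* Write $V,m,r$ for $V_{t-1},m_{t-1},r_{t-1}$, and let $D_j=I-B_jG-L_j$. Choose $X\sim_rG^+$ with $|X|_V\le s$. Define

$$W_0=X,\qquad \tilde C_j=(I-D_j)W_{j-1},\qquad W_j=D_jW_{j-1}-XE_j\tilde C_j .$$

Condition on the history at the start of round $t-1$, which determines $V$ and $X$. Each stored pair depends only on this history and the treatments observed in its own call. The batches of the present call use a list determined by $V$. By Assumption 2, the matrices $D_1,\dots,D_p,E_1,\dots,E_p$ are therefore conditionally independent, and we may reveal them in the order $D_1,E_1,D_2,E_2,\dots$. (For $t=1$, all $D_j$ vanish.)

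Lemmas 10 and 11(b) now give, whp,

$$|\tilde C_j|_V\le2|W_{j-1}|_V,\qquad |W_j|_V\le(\alpha+2p^2s)|W_{j-1}|_V\le\tfrac12|W_{j-1}|_V .$$

Hence $|\tilde C_j|_V\le2s$. By Lemma 7 and (5), $\|GW_p\|_{\mathcal S}\le\Lambda\sqrt{\bar n}\,2^{-p}s\le s$.

Since $\tilde C_j=B_jGW_{j-1}+L_jW_{j-1}$,

$$GW_j=(I-\hat G_jB_j)GW_{j-1}-\hat G_jL_jW_{j-1}+(I-GX)E_j\tilde C_j .$$

Here $\operatorname{rank}(I-GX)\le r$. Induction gives $GW_j\sim_{r+j(m+r)}Q_j$, and hence $\tilde C_j\sim_{j(m+r)}B_jQ_{j-1}$. As $\tilde C_j$ is feasible for the clip, also $C_j\sim_{j(m+r)}B_jQ_{j-1}$.

Finally, $Q_p=I-\sum_j\hat G_jB_jQ_{j-1}$. The feasible choice $J=I-\sum_j\hat G_jC_j-GW_p$ therefore has rank at most $(p+1+\sum_{j\le p}j)(m+r)\le p^2(m+r)$. ∎

**Lemma 13.** *Whp, $m_t\le p^2(r_t+h)+2p^4\alpha\,u_{t-1}$.*

*Proof.* Consider one call to $\mathtt{Fit}$. Put $V=V_t$, $m=p^2u_{t-1}$ and $r=r_t+h$. By Lemma 12, all $J_j$ have rank at most $m$.

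Choose $X\sim_{r_t}G^+$ with $|X|_V\le s$. Since $I-G^+G$ has rank $h$, the matrix $I-XG$ has rank at most $r$. With $N_j=I-GF_j-J_j$, define

$$W_0=X,\qquad \tilde Y_j=W_{j-1}(I-N_j),\qquad W_j=W_{j-1}N_j-\tilde Y_jE_jX .$$

The matrix $W_{j-1}$ is fixed before the $j$th call to $\mathtt{Steer}$, and $\tilde Y_j$ is fixed before batch $j$. Lemmas 10 and 11(a) give, whp, $|\tilde Y_j|_V\le2s$ and $|W_j|_V\le2^{-j}s$. The choice $P=W_pG$ is then feasible, because

$$\|V^{-1/2}W_pGV^{1/2}\|_F\le\Lambda\sqrt{\bar n}\,|W_p|_V\le s .$$

The definitions give

$$\tilde Y_j=W_{j-1}GF_j+W_{j-1}J_j,\qquad W_jG=W_{j-1}G-\tilde Y_j\hat G_j+\tilde Y_jE_j(I-XG).\tag{6}$$

Consequently,

$$W_jG-T_j=(W_{j-1}G-T_{j-1})(I-F_j\hat G_j)-W_{j-1}J_j\hat G_j+\tilde Y_jE_j(I-XG).$$

By induction, $W_jG-T_j$ is within rank $(j+1)r$ of a matrix with rows in $\mathcal R_j$, and $\dim\mathcal R_j\le jm$. By (6), $\tilde Y_j-T_{j-1}F_j$ is then within rank $jr$ of a matrix with rows in $\mathcal R_{j-1}F_j+\operatorname{row}(J_j)$.

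This has two consequences.

- We have $\tilde Y_j\sim_{j(m+r)}T_{j-1}F_j$. The same therefore holds for the clip $Y_j^0$, so $\dim\mathcal J_j\le2p(m+r)$.
- The matrix $\tilde Y_j-Y_j^0$ is within rank $jr$ of a matrix with rows in $\mathcal J_j$.

Since $|\tilde Y_j-Y_j^0|_V\le4s$, Lemma 9 supplies a feasible $\Psi_j$ with

$$\operatorname{rank}(\tilde Y_j-Y_j)\le jr+2p\alpha(m+r).$$

Summing the second identity in (6) gives

$$I-\sum_j\tilde Y_j\hat G_j-W_pG=\Big(I-\sum_j\tilde Y_jE_j\Big)(I-XG),$$

which has rank at most $r$. Hence

$$\operatorname{rank}L\le r+\sum_{j\le p}\big(jr+2p\alpha(m+r)\big)\le p^2r+2p^2\alpha m .\qquad\blacksquare$$

### D.3 Learning the design

> **Preparation rounds $t=1,\dots,p^2$.**
> 1. Call $\mathtt{Fit}$ $p$ times and store the outputs. Let $(B,L)$ be the first.
> 2. Choose $B'$ minimizing $\operatorname{rank}(B'-B)$ subject to $c(B')\le2\sqrt R$.
> 3. With $\mathcal K=\operatorname{range}L+\operatorname{range}(B'-B)$, set $V_{t+1}=V_t+nV_{B'}+nV_{\mathcal K}$.

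All later calls to $\mathtt{Fit}$ form round $p^2+1$. Every $V_t$ has size at most $(2p^2+1)n\le\bar n$. Since $V_t\succeq nV_{\mathbb R^k}$, Lemmas 7 and 8(a) give

$$|C|_{V_t}\le\sqrt{2k/n}\;c(C).\tag{7}$$

**Lemma 14.** *Whp, every call to $\mathtt{Fit}$ in round $p^2+1$ has $\operatorname{rank}L\le2p^2h$.*

*Proof.* We first show that, for $1\le i\le p$ and $1\le t\le p^2$,

$$r(V_{t+1},2^{i-1}s)\le r(V_t,2^is)+2\alpha u_t .\tag{8}$$

For $0\le i\le p$, let $X_i$ attain $r(V_t,2^is)$. Multiplying $I=BG+L+D$ by $G^+$ gives

$$W_i:=G^+-DX_i=B+LG^++D(G^+-X_i).$$

By Lemma 11(b), whp $|DX_i|_{V_t}\le2^i\alpha s$. Since $\alpha s\sqrt{\bar n}\le\sqrt R$, we obtain $c(W_i)\le(1+2^i)\sqrt R$.

In particular, $W_0$ is a feasible choice of $B'$. Thus $B'\sim_{u_t}B$ and $\dim\mathcal K\le2u_t$.

The matrix $W_i-B'$ has cost at most $2^{i+2}\sqrt R$, and it is within rank $r(V_t,2^is)$ of a matrix with range in $\mathcal K$. By Lemma 8(b), it is within rank $r(V_t,2^is)+2\alpha u_t$ of some $W'$ with

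$$|W'|_{V_{t+1}}\le2^{i+3}\sqrt{R/(\alpha n)}=2^{i+3}s/p .$$

Put $X'=DX_i+B'+W'$. Then $G^+-X'=W_i-B'-W'$, and

$$|X'|_{V_{t+1}}\le2^i\alpha s+4p^{-17}+2^{i+3}s/p\le2^{i-1}s .$$

This proves (8).

By (4), (5) and (7), $r(V_t,2^ps)=0$ for all $t$. For $t>p$, let $U=\max_{t-p\le i<t}u_i$. Applying (8) over $p$ consecutive rounds gives $r_t\le2p\alpha U$. By Lemma 13,

$$u_t\le p^2h+\big(2p(p^2+1)+2p^4\big)\alpha U\le p^2h+U/2 .$$

Since $u_t\le2k$ always, induction gives $u_t\le2p^2h+2k\,2^{-j}$ for $t>jp$. Take $j=p$. The last term is below one and $u_t$ is an integer, so $u_{p^2+1}\le2p^2h$. ∎

### D.4 The remaining directions

Consider an affine family $\mathcal C=\{C^0+U:\operatorname{range}U\subseteq\mathcal K\}$, with $C^0$ chosen to have minimum cost in $\mathcal C$. To *probe* $\mathcal C$ is to take a batch with design $\bar n\,(V_{C^0}+\dim(\mathcal K)\,V_{\mathcal K})$.

**Lemma 15.** *For each fixed $H$, whp a probe satisfies $|HEC|\le5p^2|H|\,c(C)/\sqrt{\bar n}$ simultaneously for all $C\in\mathcal C$.*

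*Proof.* Lemmas 8(a) and 10 give

$$|HEC^0|\le2p^2|H|\,c(C^0)/\sqrt{\bar n},\qquad \max_{z\in\mathcal Z}\|HE\Pi z\|\le p^2|H|\sqrt{2/\bar n}.$$

For $C\in\mathcal C$, we have $C-C^0=\Pi(C-C^0)$ and $c(C-C^0)\le2c(C)$. Apply Lemma 7 with $M=HE\Pi$, and add the two bounds. ∎

The next procedure carries symbolic unknowns $U_{ij}\in\mathbb R^{k\times d}$. Every $C$ and $Q$ in it has the form $M_0+\sum_{i,j} M_{ij}L_{ij}U_{ij}$ with known coefficients. The possible values of $C$ therefore form a known affine family with $\dim\mathcal K\le2p^4h$. Probing $C$ means probing this family.

> **$\mathtt{Solve}(Q_0,\phi)$.** For $i=1,\dots,p$:
> 1. Set $C=0$. For $j=1,\dots,p$: obtain $(B_{ij},L_{ij})$ from $\mathtt{Fit}$, probe $C$ to get $\hat G$, and update
> $$C\leftarrow C+B_{ij}(Q_{i-1}-\hat GC)+L_{ij}U_{ij}.$$
> 2. Set $C_i=C$, probe it to get $\hat G_i$, and set $Q_i=Q_{i-1}-\hat G_iC_i$.
>
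> Choose values of the unknowns such that $\sum_ic(C_i)\le4\phi$ and $\|Q_p\|_{\mathcal S}\le\Lambda2^{-p}\phi$. Return $\sum_iC_i$.
>
> Algorithm 1 abstains as soon as some $L_{ij}$ has rank above $2p^2h$, or if no such values exist.

**Lemma 16.** *Suppose $Q_0=GW_0$ for a fixed $W_0$ with $c(W_0)\le\phi$. Whp, $\mathtt{Solve}$ returns $C$ with $Q_0-GC=GW'$ for some $W'$ with $c(W')\le\phi/4$.*

*Proof.* Let $V=V_{p^2+1}$. By Lemma 14, the rank checks pass. By (4) and Lemma 15 with $H=H_*$, every probe satisfies

$$c(G^+EC)\le c(C)/32\quad\text{for all $C$ in its family.}\tag{9}$$

*A feasible choice exists.* We assign the unknowns as the procedure runs, maintaining $Q_i=GW_i$ with $c(W_i)\le\phi_i:=2^{-i}\phi$. At each inner step, let $e=W_{i-1}-C$ and choose $U_{ij}=e$. As $Q_{i-1}-\hat GC=Ge-EC$, the update replaces $e$ by

$$e'=D_{ij}e+B_{ij}EC,\qquad D_{ij}=I-B_{ij}G-L_{ij}.$$

Here $e$ is fixed before the call to $\mathtt{Fit}$, and $B_{ij}$ is fixed before the probe.

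Put $\psi=\sqrt{\bar n}\,|e|_V$, so that $c(e)\le\psi$ and $c(C)\le\phi_{i-1}+\psi$. Lemmas 11(b) and 15 give

$$\psi'\le\alpha\psi+25p^6s\,c(C)\le2\alpha\psi+\alpha\phi_{i-1}.$$

Initially $\psi\le\sqrt{2kp^3}\,\phi_{i-1}$, by (7). After $p$ steps, therefore, $c(e)\le\phi_{i-1}/4$ and $c(C_i)\le2\phi_{i-1}$.

Set $W_i=e-G^+E_iC_i$. Then $Q_i=GW_i$, and (9) gives $c(W_i)\le\phi_i$. At the end, $\sum_ic(C_i)\le4\phi$, and Lemma 7 gives $\|Q_p\|_{\mathcal S}\le\Lambda2^{-p}\phi$.

*Every feasible choice works.* For any values of the unknowns,

$$Q_0-G\sum_iC_i=Q_p+\sum_iE_iC_i .$$

Let $W'$ be $G^+$ times the right side. Since (9) holds uniformly over each family, (4) and (5) give

$$c(W')\le\sqrt R\,\Lambda2^{-p}\phi+4\phi/32\le\phi/4 .\qquad\blacksquare$$

### D.5 Proof of Theorem 3

*Number of pulls.* There are at most $2p^3$ calls to $\mathtt{Fit}$. Each takes at most $2p^2$ batches of size at most $\bar n$. There are at most $2p^3$ probes, each of size at most $\bar n(1+2p^4h)$. The $p$ remaining batches have size $n\ell$, where $\ell\le p+\log(1/\delta)$.

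By Lemma 10 and $k\le(h+1)d\le(h+1)R$, the total is $O(p^{44}R(h+\log(e/\delta)))$. This is within the stated bound for large $K_0$.

*(a)* The outputs of $\mathtt{Solve}$ always satisfy $c(C_j)\le2^{3-j}\sqrt R$. By (3),

$$\max_S\sum_t\|a_t\|_S^2\le\sum_j\frac{4c(C_j)^2}{n\ell}\le\frac{86R}{n\ell}\le\frac1{8\ell}.$$

Apply Theorem 1, with $a_t=0$ on all other pulls.

*(b)* We show by induction that whp $Q_j=GW_j$ with $c(W_j)\le\phi_j:=2^{-j}\sqrt R$. For $j=0$, take $W_0=G^+$.

At step $j$, Lemma 16 gives $Q_{j-1}-GC_j=GW'$ with $c(W')\le\phi_{j-1}/4$. Put $W_j=W'-G^+E_jC_j$. By (4) and Lemma 10,

$$c(W_j)\le\phi_{j-1}/4+8p^2\sqrt{R/n}\;\phi_{j-1}\le\phi_j .$$

Lemma 7 and (5) give $\|Q_p\|_{\mathcal S}\le\Lambda2^{-p}\sqrt R\le\frac12$. ∎

### D.6 Proofs of Theorem 4 and Corollary 5

**Proof of Theorem 4.** The values $\delta'$ sum to at most $\delta$ over all trials and phases. By Theorem 3(a), with probability at least $1-\delta$ every estimate returned in a phase $l$ satisfies

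$$|(w-w')^\top(\hat\theta-\theta)|\le2^{-l}\quad\text{for all active }w,w'.$$

In that case $w^*$ is never removed, which proves correctness.

While the estimates of a trial are accurate, every vector that survives phase $l$ has gap at most $2^{1-l}$. Vectors active in phase $l$ thus have gap at most $2^{2-l}$. Adding suitably scaled designs for $\rho_{\mathcal S}$ and $\rho^*$ gives

$$\rho_{\mathcal S_l}\le\rho_{\mathcal S}+64\rho^* .$$

Consider a trial with $2^ad>\rho_{\mathcal S}+64\rho^*$ and $2^b\ge\log_2(4/\Delta)$. Conditionally on the past, it stops the algorithm with probability at least $1-2^b(\delta'+e^{-p/2})\ge3/4$.

Let $i_0$ be the least value of $a+b$ among such trials. Then

$$2^{i_0}d=O\big((\rho^*+\rho_{\mathcal S}+d)\log(4/\Delta)\big).$$

Every level $a+b=i\ge i_0$ contains such a trial, so level $i$ is reached with probability at most $4^{-(i-i_0)}$. By Theorem 3, level $i$ uses at most $2^id\,(h+\log(e/\delta))$ pulls times a fixed polynomial in $i$ and $\log(2\Lambda\,\#\mathcal Z\,\#\mathcal W\,\#\mathcal S)$. Summing over $i$ proves the bound. ∎

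**Proof of Corollary 5.** Fix a design $V$ of size one with weights $\nu$, and put

$$A=A_V,\qquad \omega=\max_{w\ne w^*}\|w^*-w\|_{A^{-1}}/\Delta_w,\qquad \mu=\max_w\|w\|_{A^{-1}} .$$

Each $Gz$ lies in $\operatorname{conv}\mathcal W$, so

$$\mu^2\ge\sum_z\nu_z\|Gz\|^2_{A^{-1}}=d\ge2 .$$

The vector $\bar x=\sum_z\nu_zGz$ also lies in $\operatorname{conv}\mathcal W$. It satisfies $\|\bar x\|_{A^{-1}}\le1$, because $\bar x\bar x^\top\preceq A$. Since all gaps are at most one,

$$\mu\le\max_w\|w-\bar x\|_{A^{-1}}+1\le2\omega+\mu/\sqrt2 .$$

Hence $d\le\mu^2\le47\omega^2$. Taking infima over $V$ gives $d\le\rho_{\mathcal S}\le47\rho^*$, and Theorem 4 completes the proof. ∎
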